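# On the price of sharp adaptation under the *sup*-norm losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trigonometric polynomial of unknown degree between $N$ and $\alpha N$, with $\alpha>1$ fixed, is observed in Gaussian white noise. It is known that the minimax expected *sup*-norm error can be attained adaptively up to a factor $1+o(1)$ as $N\to\infty$. We determine how small this $o(1)$ can be made. It is of exact order $1/N$ if $\alpha<3+2\sqrt2$, and equals $N^{-2/\sqrt\alpha-1/\alpha+o(1)}$ otherwise. For projection estimators with a data-driven bandwidth it is of exact order $1/N$ if $\alpha<2$, and equals $N^{-1/(\alpha-1)+o(1)}$ otherwise.

## 1 Introduction

Suppose that a periodic function $f$ has to be estimated from the observations
$$dY(t)=f(t)\,dt+\sigma\,db(t),\qquad t\in[0,1],\tag{1}$$
where $b$ is a Brownian motion and $\sigma$ is known. We write $\|\cdot\|$ for the *sup*-norm and $\|\cdot\|_2$ for the norm of $\mathbf L_2(0,1)$. Estimators take values in the continuous periodic functions. For a class $\mathcal F$ put
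$$R(\tilde f,\mathcal F)=\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f-f\|,\qquad R(\mathcal F)=\inf_{\tilde f}R(\tilde f,\mathcal F).$$

The exact asymptotics of $R(\mathcal F)$ were found by Korostelev (1993) and Donoho (1994) for Hölder classes, and by Golubev, Levit and Tsybakov (1996) for analytic functions. When the class is an unknown member of a scale, a constant factor is often lost. This happens on Hölder scales (Lepski (1992)) and on Sobolev scales (Tsybakov (1998)).

Golubev, Lepski and Levit (2001) found scales on which no such factor appears. Their classes are indexed by a bandwidth, and the basic example consists of trigonometric polynomials of a given degree. They proved that, if the ratio of the largest bandwidth to the smallest stays bounded, a projection estimator tuned by the method of Lepski (1991) has risk ratio $1+o(1)$ on the whole scale. The value of the bound plays no role in their conclusion, and no rate is given.

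The present paper determines how far this theorem can be improved. For quadratic losses the remainder terms of adaptive procedures have been studied for a long time (see e.g. Kneip (1994)). There the loss is a sum over the Fourier coefficients. The *sup*-norm has no such structure, and we know of no earlier determination of the optimal remainder for it.

The answer depends on the bandwidth ratio $\alpha$ and has two thresholds. If $\alpha<3+2\sqrt2$, not knowing the degree costs only as much as estimating a bounded number of additional coefficients. If $\alpha>3+2\sqrt2$, every estimator pays for a power of $N$ of them, and we find the exponent. For rules that merely select a bandwidth the transition comes earlier, at $\alpha=2$. Beyond that value every such rule is suboptimal by a power of $N$.

## 2 Main results

We identify $[0,1]$ with the circle and use the orthonormal trigonometric basis. Let $\mathcal T_n$ be the space of real trigonometric polynomials of degree at most $n$, and let $\hat f_n$ be the projection of the data on $\mathcal T_n$. These classes are linear spaces, so we may take $\sigma=1$. Let $\eta_n$ be the projection of the noise on $\mathcal T_n$, and put
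$$\eta_{k,l}=\eta_l-\eta_k,\qquad Y_{k,l}=\hat f_l-\hat f_k,\qquad m_n=\mathbf E\|\eta_n\|.$$
By Anderson's lemma, $R(\mathcal T_n)=m_n$ exactly.

Let $N\to\infty$ and $M/N\to\alpha\in(1,\infty)$. The *regret* of an estimator is
$$\Delta(\tilde f)=\max_{N\le n\le M}\frac{R(\tilde f,\mathcal T_n)}{R(\mathcal T_n)}-1 .$$
Let $\Delta_N$ be its infimum over all estimators. Let $\Delta_N^\circ$ be its infimum over the estimators $\hat f_{\hat n}$, where $\hat n$ is an arbitrary statistic with values in $\{0,1,2,\dots\}$. Put
$$\kappa=\frac2{\sqrt\alpha}+\frac1\alpha,\qquad \kappa^\circ=\frac1{\alpha-1}.$$

**Theorem 1** *If $1<\alpha<3+2\sqrt2$, then $\Delta_N\asymp1/N$. If $\alpha\ge3+2\sqrt2$, then $\Delta_N=N^{-\kappa+o(1)}$.*

**Theorem 2** *If $1<\alpha<2$, then $\Delta^\circ_N\asymp1/N$. If $\alpha\ge2$, then $\Delta^\circ_N=N^{-\kappa^\circ+o(1)}$.*

**Remark 1.** We show below that $m_{n+2}/m_n-1\asymp1/n$. Hence for $\alpha<3+2\sqrt2$ there are an integer $q=q(\alpha)$ and, for large $N$, an estimator $f^*$ with
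$$R(f^*,\mathcal T_n)\le R(\mathcal T_{n+q})\quad\text{for all } N\le n\le M.$$
For $\alpha>3+2\sqrt2$ this requires $q\ge N^{1-\kappa-o(1)}$.

**Remark 2.** Up to a factor $N^{o(1)}$, the number $N^{-\kappa}$ is the probability that $\|\eta_M\|>m_N+m_M$. On this event no function is both within $m_N$ of $f$ and within $m_M$ of $\hat f_M$.

We now describe estimators that attain the upper bounds. Unlike that of Golubev, Lepski and Levit, they use both ends of the range $[N,M]$. Fix a small $\delta>0$ and put
$$D(x)=2\sqrt{x\log N},\qquad L=5\sqrt{\log N},\qquad r_l=(1-\delta)D(l).$$
For $N\le k<l\le M$ let
$$S_{k,l}=\|Y_{k,l}\|_2,\qquad T_{k,l}=\big\|(|Y_{k,l}|-D(l-k))_+\big\|_2 .$$
Call the block $(k,l]$ *accepted* if
$$\|Y_{k,l}\|\le3D(l-k),\qquad S_{k,l}\le\sqrt{2(l-k)}+L,\qquad T_{k,l}\le L.\tag{2}$$

1. Let $\tilde n$ be the smallest $k\in[N,M]$ such that all blocks contained in $(k,M]$ are accepted.
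2. Let $\hat n$ be the smallest maximizer of $\|Y_{\tilde n,l}\|_2^2-2(1+\delta)(l-\tilde n)$ over $\tilde n\le l\le M$.
3. Put $\bar f_{\hat n}=\hat f_{\hat n}$. For $l=\hat n+1,\dots,M$, let $\bar f_l(t)$ be the point of $[\hat f_l(t)-r_l,\hat f_l(t)+r_l]$ nearest to $\bar f_{l-1}(t)$. The estimator is $f^*=\bar f_M$.

Step 1 is a variant of Lepski's method, and Step 2 a variant of the criterion of Mallows (1973). Step 3 is in the spirit of the limited translation rules of Efron and Morris (1971).

Let $f^\circ$ be the estimator obtained when the condition $\|Y_{k,l}\|\le r_l$ is added to (2). Step 3 then changes nothing, so $f^\circ=\hat f_{\hat n}$ is a projection estimator with a data-driven bandwidth.

## 3 Auxiliary results

From now on $N$ is large and $\lambda=\sqrt{\log N/N}$. In this section the constants $c,C>0$ depend only on $\alpha$.

We use the following facts about a standard Gaussian vector $z$ and a locally Lipschitz function $F=F(z)$. Here $[X]_p=(\mathbf E|X|^p)^{1/p}$.

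* If $F$ is 1-Lipschitz, then $\operatorname{Var}F\le1$ and $\mathbf Ee^{s(F-\mathbf EF)}\le e^{s^2/2}$.
* $[F-\mathbf EF]_p\le C_p[\,|\nabla F|\,]_p$ for $p\ge1$ (Pisier (1986)).
* Talagrand's inequality (see Cordero-Erausquin and Ledoux (2012)):
$$\operatorname{Var}F\le C\sum_i\frac{[\partial_iF]_2^2}{1+\log([\partial_iF]_2/[\partial_iF]_1)}.$$
* Two symmetric convex sets are nonnegatively correlated, and hence so are their complements (Royen (2014)).

**Lemma 1** *Let $X$ be $\eta_l$ or $\eta_{k,l}$, and let $v=\mathbf EX^2(0)$, that is, $v=2l+1$ or $v=2(l-k)$. For any arc $I$ and $u>0$,*
$$\mathbf P\{\sup_I|X|>u\}\le(1+2l|I|)e^{-u^2/(2v)}.\tag{3}$$
*For fixed $x\in(0,1)$, all $l\ge N$ and all continuous $g$,*
$$\mathbf P\{\|\eta_l+g\|\le xD(l)\}\le\exp(-lN^{-x}).\tag{4}$$

**Proof.** By Rice's formula the expected number of upcrossings of $u$ in $I$ is at most $l|I|e^{-u^2/(2v)}$. This gives (3). The variables $\eta_l(i/(2l+1))$, $0\le i\le 2l$, are independent. After any shift, each exceeds $xD(l)$ in absolute value with probability at least $N^{-x^2-o(1)}\ge N^{-x}$. This gives (4). ∎

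In the rest of the section $N/2\le k\le2M$, $d=2k+1$, $\eta=\eta_k$ and $m=m_k$. Lemma 1, applied with $k$ in place of $N$, gives $m=(1+o(1))D(k)\asymp N\lambda$. The covariance of $\eta$ is $d\,K(s-t)$, where $K(t)=\sin(\pi dt)/(d\sin\pi t)$. For $|t|\le1/2$,
$$|K(t)|\le\frac1{2d|t|},\qquad 1-|K(t)|\ge c\min(1,d^2t^2).\tag{5}$$

Let $t_i=i/d$, $K_i=K(\cdot-t_i)$, and let $I_i$ be the cell $\{|t-t_i|\le1/(2d)\}$. On this cell $K_i\ge2/\pi$. Since $\langle\eta,K_i\rangle=\eta(t_i)/d$, the Cameron–Martin formula gives, for $F\ge0$,
$$\mathbf EF(\eta+sK_i)\le\mathbf E\big[F(\eta)e^{|s|\|\eta\|/d}\big].\tag{6}$$
For a function $\omega$, let $\mathcal N_a(\omega)=\{i:\sup_{I_i}|\omega|\ge\|\omega\|-a\}$.

**Lemma 2** *For $a>0$ and $p=0,1$,*
$$\mathbf E\big[\|\eta\|^p;\ i\in\mathcal N_a(\eta)\big]\le Cm^pd^{-1}e^{C\lambda a}.$$

**Proof.** If $a\ge m$, then $e^{C\lambda a}\ge d$ and there is nothing to prove. Let $a<m$. By symmetry it suffices to treat the event $\sup_{I_i}\eta\ge\|\eta\|-a$.

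On this event $\eta+4aK_i$ exceeds $\|\eta\|+a$ somewhere in $I_i$. By (5), its absolute value is at most $\|\eta\|+a$ when $|t-t_i|\ge2/d$. So all maximizers of its absolute value lie within $2/d$ of $t_i$. A given function has this property for at most five indices $i$. By (6) and stationarity, the expectation over our event is therefore at most $5d^{-1}\mathbf E\|\eta\|^pe^{4a\|\eta\|/d}$.

Since $\|\eta\|$ is a $\sqrt d$-Lipschitz function of the coefficients, this is at most $Cm^pd^{-1}\exp(4am/d+16a^2/d)$. Finally, $a^2/d\le am/d\le C\lambda a$. ∎

The main object in what follows is the convex, even, translation invariant functional
$$\Phi_k(v)=\mathbf E\|\eta_k+v\|\ge\max(m_k,\|v\|).$$
The next lemma shows that near the origin it is as smooth as a quadratic loss. The proof uses the familiar device of a soft maximum combined with Gaussian integration by parts (see Chatterjee (2014)).

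**Lemma 3** *The functional $\Phi_k$ is differentiable on $\mathcal T_{3M}$. On the set $\{\|v\|<a\}$ its gradient is $C\lambda e^{C\lambda a}$-Lipschitz with respect to $\|\cdot\|_2$. In particular, for $v\in\mathcal T_{3M}$,*
$$\Phi_k(v)\le m_k+C\lambda e^{C\lambda\|v\|}\|v\|_2^2,\qquad m_{k+1}-m_k\le C\lambda.\tag{7}$$

**Proof.** By convexity and mollification, it suffices to prove that
$$\Phi_k(v+u)+\Phi_k(v-u)-2\Phi_k(v)\le C\lambda e^{C\lambda a}\|u\|_2^2\quad\text{if }\|v\pm u\|<a.\tag{8}$$
Then (7) follows because $\nabla\Phi_k(0)=0$.

Extend all functions to signed points $x=(t,\pm1)$ by $u(x)=\pm u(t)$. Let $\Gamma(x,y)$ be the correlation of $\eta(x)$ and $\eta(y)$. Put
$$U_i=\sup_{|t-t_i|\le2/d}\big(u^2(t)+d^{-2}u'(t)^2\big),$$
and let $U(t,\pm1)=U_i$ for $t\in I_i$. The bound $\sup_Iw^2\le|I|^{-1}\int_Iw^2+2\int_I|ww'|$ and Bernstein's inequality give $\sum_iU_i\le Cd\|u\|_2^2$. Moreover,
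$$(u(x)-u(y))^2\le C\,(U(x)+U(y))\,(1-\Gamma(x,y)).$$
For points of equal sign at distance at most $1/d$, this follows from (5) and the mean value theorem. For all other pairs $\Gamma\le1/2$.

For $|s|\le1$ let $F_\beta(s)=\beta^{-1}\mathbf E\log\int e^{\beta(\eta+v+su)(x)}dx$. Let $\langle\cdot\rangle_\beta$ denote the average over independent $x,y$ with density proportional to the integrand. Then
$$F_\beta''(s)=\frac\beta2\,\mathbf E\big\langle(u(x)-u(y))^2\big\rangle_\beta\le C\beta\,\mathbf E\big\langle U(x)(1-\Gamma(x,y))\big\rangle_\beta=\frac Cd\,\mathbf E\langle U(x)\eta(x)\rangle_\beta,$$
where the last equality is Gaussian integration by parts.

As $\beta\to\infty$, the mass of a cell that contains no maximizer of $|\eta+v+su|$ tends to zero. The remaining cells have indices in $\mathcal N_{2a}(\eta)$. By Lemma 2,
$$\limsup_{\beta\to\infty}F_\beta''(s)\le\frac Cd\sum_iU_i\,\mathbf E\big[\|\eta\|;\ i\in\mathcal N_{2a}(\eta)\big]\le C\lambda e^{C\lambda a}\|u\|_2^2.$$
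Integration against $1-|s|$ gives (8). The limits may be exchanged because $\langle U\eta\rangle_\beta\le\|\eta\|\max_iU_i$. ∎

**Lemma 4** $m_{k+2}-m_k\ge c\lambda$.

**Proof.** Let $F$ be the set of functions $\omega$ such that $|\omega|\ge\|\omega\|-2$ at two points at distance at least $1/20$. We first prove that
$$\mathbf P\{\eta\in F\}\ge c\lambda.\tag{9}$$

Write $\eta=\sqrt d\sum_iz_iK_i$ with independent standard normal $z_i$. The convex function $z\mapsto\|\eta\|$ is differentiable almost everywhere. Hence the maximizer $t^*$ of $|\eta|$ is almost surely unique, and by stationarity it is uniformly distributed. The partial derivatives $\pm\sqrt dK_i(t^*)$ have second moment $1$ and first absolute moment $O(d^{-1/2}\log d)$. Talagrand's inequality gives $\operatorname{Var}\|\eta\|\le C\lambda^{-2}$, an instance of superconcentration (cf. Tanguy (2015)).

Choose $a=C_1/\lambda$ so that $|\|\eta\|-m|<a/2$ with probability at least $0.99$. The supremum of $|\eta|$ over a given quarter of the circle then exceeds $m-a/2$ with probability at least $1/5$. By Royen's inequality, this happens on two opposite quarters with probability at least $1/25$. By Lemma 2 there is a constant $Q$ such that $|\mathcal N_{6a}(\eta)|\le Q$ with probability at least $0.99$.

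Consequently, with probability at least $1/50$, $\eta$ or $-\eta$ belongs to one of the sets
$$E_i=\big\{\omega:\ \|\omega\|\le m+a,\ \ |\mathcal N_{6a}(\omega)|\le Q,\ \ \sup_{I_i}\omega\ge\|\omega\|-a,\ \ |t_i-t^*(\omega)|\ge1/10\big\}.$$

Take $\omega\in E_i$, and put $\omega_s=\omega+sK_i$ and $V=\{|t-t_i|\le1/20\}$. By continuity, $\sup_V|\omega_{s_0}|=\|\omega\|$ for some $s_0\in[0,2a]$. Outside $V$ we have $(2a+1)|K_i|\le1$ by (5).

It follows that for $s\in[s_0,s_0+1]$ we have $\|\omega_s\|\le\|\omega\|+1$, while both $\sup_V|\omega_s|$ and $|\omega_s(t^*)|$ are at least $\|\omega\|-1$. Also $i\in\mathcal N_{a+1}(\omega_s)\subset\mathcal N_{6a}(\omega)$. Thus $\omega_s$ lies in
$$F_i=\{\omega'\in F:\ \|\omega'\|\le2m,\ \ i\in\mathcal N_{a+1}(\omega'),\ \ |\mathcal N_{a+1}(\omega')|\le Q\}.$$
By (6),
$$\mathbf P\{\eta\in E_i\}\le\int_0^{2a+1}\mathbf P\{\eta+sK_i\in F_i\}\,ds\le C\lambda^{-1}\mathbf P\{\eta\in F_i\}.$$
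No function belongs to more than $Q$ of the sets $F_i$. Summation over $i$ proves (9).

Now let $x$ be the signed point with $\eta(x)=\|\eta\|$. If $\eta\in F$, there is a signed point $y$ with $\eta(y)\ge\|\eta\|-2$ whose distance $s$ from $x$ lies in $[1/40,1/2]$. The process $\zeta=\eta_{k,k+2}$ is independent of $\eta$. Given $\eta$, the variance of $\zeta(y)-\zeta(x)$ is at least $8(1-\cos\pi s)\ge c$. Hence, on $\{\eta\in F\}$,
$$\mathbf E\big[\|\eta+\zeta\|\mid\eta\big]-\|\eta\|\ge\mathbf E\big[(\zeta(y)-\zeta(x)-2)_+\mid\eta\big]\ge c.$$
The left side is always nonnegative, so (9) proves the lemma. ∎

## 4 Proof of the upper bounds

We show that for every sufficiently small fixed $\delta$,
$$\Delta(f^*)\le C\big(N^{-1}+N^{-\kappa+C'\delta}\big),\qquad\Delta(f^\circ)\le C\big(N^{-1}+N^{-\kappa^\circ+C'\delta}\big),\tag{10}$$
where $C'$ depends only on $\alpha$. This gives all the upper bounds, because $\kappa>1$ exactly when $\alpha<3+2\sqrt2$, and $\kappa^\circ>1$ exactly when $\alpha<2$.

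The two estimators are treated together, and $\ell$ denotes the loss. Small constants $\delta,\varepsilon,\gamma$ are chosen in this order. Constants other than $C'$ and those of Section 3 may depend on them.

Fix $n\in[N,M]$ and $f\in\mathcal T_n$. Let $g_k=f-\mathbf E\hat f_k$, and let $\mathcal G_k$ be the $\sigma$-field generated by the data at frequencies above $k$. Note that $\{\tilde n\le k\}\in\mathcal G_k$.

**Preliminary bounds.** Let $\Omega$ be the event on which:

* all $S_{k,l}$ and $T_{k,l}$ are within $4\sqrt{\log N}$ of their means;
* $\|\eta_M\|\le3D(M)$, and $\|\eta_{k,l}\|\le3D(l-k)$ for all $0\le k<l\le M$;
* $\|\hat f_k-f\|\ge r_N$ for all $N\le k\le M$.

The statistics $S_{k,l}$ and $T_{k,l}$ are 1-Lipschitz in the noise. Together with Lemma 1 this gives $\mathbf P(\Omega^c)\le CN^{-6}$.

Let $\Omega_1$ be the part of $\Omega$ on which
$$\|\eta_l\|\le r_N+r_l,\qquad N\le l\le M.\tag{11}$$
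In the case of $f^\circ$ we also require $\|\eta_{k,l}\|\le r_l$ for $N\le k<l\le M$.

On $\Omega$, rounding an index to a grid in $[N,M]$ of step $\lfloor\delta^2N\rfloor$ changes these norms by at most $3\delta D(N)$. The grid has boundedly many points, and
$$\frac{D(N)+D(l)}{D(l)}\ge1+\sqrt{\frac NM},\qquad\frac{D(l)}{D(l-k)}\ge\sqrt{\frac M{M-N}}.$$
Hence (3) bounds $\mathbf P(\Omega\setminus\Omega_1)$ by the corresponding right side of (10). For $f^\circ$ we use here that $\kappa\ge\min(1,\kappa^\circ)$.

Since $\ell\le r_M+\|\eta_M\|$ always, $\mathbf E[\ell;\Omega_1^c]/m_n$ obeys the same bound. As $\lambda\asymp m_n/N$, it remains to prove
$$\mathbf E[\ell;\Omega_1]\le m_n+C\lambda.\tag{12}$$

For $k\ge n$ we have $\mathbf ES_{k,l}\le\sqrt{2(l-k)}$ and $\mathbf ET_{k,l}^2\le2(l-k)/N$. Therefore $\tilde n\le n$ on $\Omega_1$.

Call $k\in[N,n)$ *plausible* if, with $j=n-k$,
$$\|g_k\|\le6D(j),\qquad\mathbf ES_{k,n}\le\sqrt{2j}+2L,\qquad\mathbf ET_{k,n}\le2L.$$
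This property is not random. On $\Omega_1$ every $k\in[\tilde n,n)$ is plausible. Both statistics have variance at most one, so for plausible $k$
$$\|g_k\|_2^2\le C\big(\sqrt{j\log N}+\log N\big),\qquad\mathbf ET_{k,n}^2\le C\log N.\tag{13}$$

The criterion of Step 2 is nonnegative at $\hat n$. Comparing this with (2) gives
$$\hat n-\tilde n\le C\log N,\qquad\|Y_{\tilde n,\hat n}\|_2^2+\|Y_{\tilde n,\hat n}\|\le C\log N.\tag{14}$$

Finally, Step 3 has the following property for every $\varrho>0$:
$$|\bar f_{l-1}-f|(t)\le\varrho\ \text{ and }\ |\hat f_l-f|(t)\le\varrho+r_l\quad\Longrightarrow\quad|\bar f_l-f|(t)\le\varrho.\tag{15}$$

Put $n_1=n-\lfloor\varepsilon N\rfloor$ and $J=\lceil N^{1/4}\rceil$. We split the risk over the events
$$B_1=\{\tilde n\le n_1\},\qquad B_2=\{n_1<\tilde n\le n-J\},\qquad B_3=\{\tilde n>n-J\}.$$

**The event $B_1$.** We may assume $n_1\ge N$. The idea, taken from Lemmas 2 and 3 of Golubev, Lepski and Levit (2001), is that an undetected bias can be large only on a small set, where the noise is small too.

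Consider the plausible $k$ of the form $n_1-p\lfloor\gamma^2N\rfloor$, $p=0,1,\dots$, and put
$$u_k(t)=\big(1-|g_k(t)|/D(n-k)\big)_+.$$
With a standard normal $\xi$,
$$\mathbf ET_{k,n}^2\ge2(n-k)\int_0^1\mathbf P\big\{\xi\ge u_k(t)\sqrt{2\log N}+1\big\}\,dt.$$
By (13), $\int_0^1N^{-u_k^2(t)}dt\le N^{-1+o(1)}$.

Let $H$ be the event that, for each of these $k$,
$$|\eta_l(t)|\le(u_k(t)+\gamma)D(l)\quad\text{for all $t$ and for } l\in\{k,n_1\}.$$
The set $\{t:|\eta_l(t)|>(u_k(t)+\gamma/2)D(l)\}$ has expected measure at most $N^{-1-\gamma^2/4+o(1)}$. By Bernstein's inequality $u_k$ is $CN$-Lipschitz, and so is $\eta_l/D(l)$ with probability tending to one. In that case a failure of $H$ forces one of these sets to have measure at least $c/N$. Thus $\mathbf P(H)\to1$, uniformly in $n$ and $f$. Moreover, $H$ is independent of $B_1$.

Let $\varrho=(1+5\gamma)D(n_1)$. We claim that $\|\bar f_n-f\|\le\varrho$ on $\Omega_1\cap B_1\cap H$. Fix $t$.

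If $|\eta_n(t)|\le\delta D(n)/2$, then $|\bar f_n-f|(t)\le(1-\delta/2)D(n)\le\varrho$ for small $\varepsilon$.

Otherwise $|\eta_{n_1}(t)|\ge(\delta/2-3\sqrt\varepsilon)D(n)>\gamma D(n_1)$. Then $u_k(t)>0$ for all the above $k$. Since $k\le n_1$ and $n-k\le n_1$,
$$|\hat f_k-f|(t)\le(1-u_k(t))D(n-k)+(u_k(t)+\gamma)D(k)\le(1+\gamma)D(n_1).$$
By (2) and (14), it follows that $|\hat f_l-f|(t)\le\varrho$ for $\tilde n\le l\le n_1$ and for $l=\hat n$. It also follows that $|\hat f_l-f|(t)\le\varrho+r_l$ for $n_1<l\le n$. Now (15) proves the claim.

By (11) and (15), the remaining steps $l>n$ preserve the bound, so $\ell\le\varrho$. Taking $\gamma=\varepsilon/(20\alpha)$ makes $\varrho\le(1-c)m_n$. Since $\ell\le Cm_n$ on $\Omega$,
$$\mathbf E[\ell;\Omega_1\cap B_1]\le\big(\varrho+Cm_n\mathbf P(H^c)\big)\mathbf P(B_1)\le(m_n-c\lambda J)\,\mathbf P(B_1).\tag{16}$$

**The event $B_2$.** On $\Omega_1\setminus B_1$ we have $\ell\le\|\hat f_{\hat n}-f\|$. Indeed, by (2) the steps $l\le n$ change nothing. To the later steps we apply (11) and (15) with $\varrho=\|\hat f_{\hat n}-f\|\ge r_N$.

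Let $n_1<k\le n-J$ and $j=n-k$. The event $\{\tilde n=k\}$ belongs to $\mathcal G_{k-1}$. On it $\hat f_{\hat n}-f=\eta_{k-1}+v$, where
$$v=\eta_{k-1,k}-g_k+Y_{k,\hat n}$$
is $\mathcal G_{k-1}$-measurable. By (13) and (14), $\Omega_1\cap\{\tilde n=k\}$ is contained in the event
$$\{\tilde n=k,\ \|v\|_2^2\le j^{2/3},\ \|v\|\le7D(j)\}\in\mathcal G_{k-1}.$$
We have $\lambda D(j)\le2\sqrt\varepsilon\log N$ and $j\ge N^{1/4}$. So for small $\varepsilon$ the exponential factor in (7) is at most $j^{1/12}$ on this event. There, by Lemma 4,
$$\Phi_{k-1}(v)\le m_{k-1}+C\lambda j^{3/4}\le m_n-c\lambda J.$$
Conditioning on $\mathcal G_{k-1}$ and summing over $k$, we obtain
$$\mathbf E[\ell;\Omega_1\cap B_2]\le(m_n-c\lambda J)\,\mathbf P(B_2).\tag{17}$$

**The event $B_3$.** Both $B_3$ and the value of $\hat n$ on it are determined by $\mathcal G_{n-J}$. Put
$$\Psi=\Phi_{n-J},\qquad v_l=\eta_{n-J,l}-g_l,\qquad Z_l=\Psi(v_l)-\Psi(v_n),\qquad G_l=\|g_l\|_2^2.$$
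On $\Omega_1\cap B_3$, the index $\hat n$ lies in the deterministic set
$$\mathcal L=\{l\in[N,M]:\ |l-n|<J,\ G_l\le J\}.$$
Therefore
$$\mathbf E[\ell;\Omega_1\cap B_3]\le\mathbf E[\Psi(v_n);B_3]+\sum_{l\in\mathcal L\setminus\{n\}}\mathbf E\big[(Z_l)_+;\ \tilde n\le n,\ \hat n=l\big].\tag{18}$$

Fix $l$ in this sum and let $j=|l-n|$. We claim that
$$[Z_l-\mathbf EZ_l]_6\le C\lambda\sqrt{j+G_l},\qquad\operatorname{Var}\Psi(v_n)\le C\lambda^2J.\tag{19}$$
Both $\|v_l\|$ and $\|v_n\|$ are at most $2\sqrt J(\|\eta_{n-J,n+J}\|_2+\sqrt J)$, and $\lambda J\to0$. So the exponential factors of Lemma 3 have bounded moments of every order. We estimate the gradient of $Z_l$ with respect to the noise coefficients in two parts.

At frequencies up to $\min(l,n)$, the gradient is a projection of $\nabla\Psi(v_l)-\nabla\Psi(v_n)$. By Lemma 3 the $[\cdot]_6$-norm of its length is at most $C\lambda\sqrt{j+G_l}$.

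Each of the other $2j$ components is, up to sign, a partial derivative of $\Psi$ at the pure noise $v_{\max(l,n)}$. It is an odd function of the noise, so it has mean zero. By Lemma 3 and Pisier's inequality, its $[\cdot]_6$-norm is at most $C\lambda$. Together these components contribute at most $C\lambda\sqrt j$.

Pisier's inequality now gives the first bound in (19). The second follows in the same way from $\nabla\Psi(0)=0$.

Next, $\mathbf EZ_l=\Phi_l(g_l)-m_n$. By (7) and (19), $[Z_l]_2\le C\lambda(j+G_l)$. We distinguish three cases.

* *$l>n$.* On the event in (18), $n$ competes with $l$ in Step 2, so $\|\eta_{n,l}\|_2^2\ge2(1+\delta)j$. This has probability at most $e^{-cj}$.
* *$l<n$ and $G_l\ge4\delta j$.* Now $\|g_l+\eta_{l,n}\|_2^2\le2(1+\delta)j$. This noncentral $\chi^2$ variable is then at least $G_l/2$ below its mean. By the Chernoff bound, the probability is at most $\exp\{-G_l^2/(32(j+G_l))\}\le e^{-c(j+G_l)}$.
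* *$l<n$ and $G_l<4\delta j$.* If $\delta$ is small, (7) and Lemma 4 give $\mathbf EZ_l\le-c\lambda j$ for $j\ge2$. By (19), $\mathbf E(Z_l)_+\le C(\lambda\sqrt j)^6/(\lambda j)^5=C\lambda j^{-2}$. For $j=1$ the bound on $[Z_l]_2$ suffices.

Using the Cauchy–Schwarz inequality in the first two cases, we find that the sum in (18) is at most $C\lambda$.

Since $\mathbf E\Psi(v_n)=m_n$, adding (16), (17) and (18) yields
$$\mathbf E[\ell;\Omega_1]\le m_n+\mathbf E\big(m_n-\Psi(v_n)-c\lambda J\big)_++C\lambda\le m_n+\frac{\operatorname{Var}\Psi(v_n)}{4c\lambda J}+C\lambda.$$
In view of (19) this proves (12), and hence (10). ∎

## 5 Proof of the lower bounds

Let $\tilde f$ be any estimator, and write $\Phi=\Phi_N$ and $d=2N+1$. By Section 4 we need only consider estimators with $\Delta(\tilde f)\to0$.

We first remove the low frequencies. Let $y$ be independent of the data and uniformly distributed on the cube $Q'=[-N^5+N,\,N^5-N]^d$. Let $\psi$ be the value of $\tilde f-\hat f_N$ when the first $d$ empirical coefficients are replaced by $y$.

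**Lemma 5** *Let $g$ be a trigonometric polynomial orthogonal to $\mathcal T_N$. Let $f_0$ run over the elements of $\mathcal T_N$ with coefficient vector in $Q=[-N^5,N^5]^d$. Then*
$$\sup_{f_0}\mathbf E_{f_0+g}\|\tilde f-f_0-g\|\ge(1-N^{-2})\,\mathbf E_g\Phi(\psi-g).$$

**Proof.** Let the coefficient vector $\theta$ be uniform on $Q$, and let $\xi$ be the corresponding noise vector. On $Q'\times[-N,N]^d$, the pair $(\theta+\xi,\xi)$ has the density of $(y,\xi)$ multiplied by $|Q'|/|Q|\ge1-dN^{-4}$. For any function $h$,
$$\mathbf E\big[\|\eta_N+h\|;\ \xi\notin[-N,N]^d\big]\le e^{-N}(\|h\|+m_N)\le2e^{-N}\Phi(h).$$
So the Bayes risk satisfies the stated bound. ∎

Put $\Delta'=2(\Delta(\tilde f)+N^{-2})$. For $N\le n\le M$ and $g\in\mathcal T_n$ orthogonal to $\mathcal T_N$, the lemma gives
$$\mathbf E_g\Phi(\psi-g)\le(1+\Delta')m_n,\qquad\text{and in particular}\qquad\mathbf E_0[\Phi(\psi)-m_N]\le\Delta'm_N.\tag{20}$$
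The quantity in brackets is nonnegative. We shall show that $\psi$ must be large under an alternative, and then change the measure. This is the scheme of Lepski (1990) and Brown and Low (1996), applied here to the excess $\Phi-m_N$.

**The bound $c/N$.** For $i\in\{N+1,N+2\}$ let $\phi_i(r)=\Phi(r\cos2\pi it)-m_N$. This function is convex and nondecreasing on $r\ge0$, and it vanishes at $0$.

Let $\chi$ be the amplitude of $2\eta_{i-1,i}$, whose law does not depend on $N$ or $i$. By convexity and Lemma 4, $\mathbf E\phi_i(\chi)\ge m_{N+2}-m_N\ge c\lambda$ for one of the two values of $i$. Fix this value. By (7), $\phi_i(r)\le C\lambda r^2e^r$. Hence $\phi_i(A_0)\ge c\lambda/2$ for some constant $A_0$, and by convexity $\phi_i(A)\ge c'\lambda A$ for $A\ge A_0$.

Let $a(h)$ be the $i$th complex Fourier coefficient of $h$. The convolution of $h$ with $\cos2\pi it$ is a sinusoid of amplitude $|a(h)|$. It lies in the closed convex hull of the translates of $\pm h$. Therefore
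$$\Phi(h)-m_N\ge\phi_i(|a(h)|).$$

Suppose that $\Delta(\tilde f)\le1/N$, and take $g=4A\cos2\pi it$, so that $a(g)=2A$. By (20) and (7),
$$\mathbf E_g\phi_i(|a(\psi)-2A|)\le C\lambda,$$
with $C$ independent of $A$. For a large constant $A$ it follows that $\mathbf P_g\{|a(\psi)|\ge A\}\ge1/2$. By the Cauchy–Schwarz inequality, $\mathbf P_0\{|a(\psi)|\ge A\}\ge e^{-\|g\|_2^2}/4\ge c$. So (20) gives $\Delta'm_N\ge c\lambda$. Thus $\Delta_N^\circ\ge\Delta_N\ge c/N$ for every $\alpha>1$.

The other two bounds rest on the following lemma.

**Lemma 6** *For every fixed $b>0$,*
$$\mathbf P_0\{\|\psi\|\ge bD(N)\}\ge N^{1-(\sqrt\alpha+b)^2/(\alpha-1)-o(1)}.$$

**Proof.** Fix $x>(\sqrt\alpha+b)/\sqrt{\alpha-1}$, so that $x>1$. Put
$$j=M-N,\qquad h(t)=\frac1j\sum_{i=N+1}^M\cos2\pi it,\qquad g_\tau=xD(j)\,h(\cdot-\tau).$$
If $\|\psi\|<bD(N)$, then $\Phi(\psi-g_\tau)\ge xD(j)-bD(N)\ge(1+c)m_M$. By (20), the event $\{\|\psi\|\ge bD(N)\}$ therefore has probability bounded away from zero under $\bar{\mathbf P}=\int_0^1\mathbf P_{g_\tau}d\tau$.

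With $z=Y_{N,M}/D(j)$, the likelihood ratio is
$$\Lambda=\frac{d\bar{\mathbf P}}{d\mathbf P_0}=\int_0^1N^{2xz(t)-x^2}dt.$$
By stationarity, its law under $\bar{\mathbf P}$ is its law under $\mathbf P_{g_0}$. There $z=xh+z_0$, where $z_0=\eta_{N,M}/D(j)$.

Fix $\gamma>0$ and let $I=\{|t|\le N^{-1}\log N\}$. By (3), with probability tending to one, $\|z_0\|\le1+\gamma$ and $\sup_I|z_0|\le\gamma$. On this event the integral over $I$ is at most $N^{x^2-1+2x\gamma+o(1)}$.

Outside $I$ we have $|h|\le C/\log N$. On the same event, the rest of the integral is thus at most
$$CN^{2(x-1)(1+\gamma)-x^2}\int_0^1N^{2z_0(t)}dt.$$
Since $\mathbf EN^{2z_0(t)}=N$, this expression has expectation at most $CN^{2x\gamma}$. Hence $\bar{\mathbf P}\{\Lambda\le N^{x^2-1+3x\gamma}\}\to1$, and so
$$\mathbf P_0\{\|\psi\|\ge bD(N)\}\ge cN^{1-x^2-3x\gamma}.$$
It remains to let $\gamma$ and $x$ decrease to their lower limits. ∎

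**Lemma 7** *For fixed $b\in(0,1)$, uniformly over continuous $h$ with $\|h\|\ge bD(N)$,*
$$\Phi(h)-m_N\ge m_NN^{-(1-b)^2-o(1)}.$$

**Proof.** Write $D=D(N)$ and $\eta=\eta_N$. We may assume that $h(0)\ge bD$. We have
$$2(\Phi(h)-m_N)=\mathbf E\big[\|\eta+h\|+\|\eta-h\|-2\|\eta\|\big],$$
and the integrand is nonnegative.

Let $0<\gamma<b/6$. The event $\{5\gamma\le\eta(0)/D-(1-b)\le6\gamma\}$ has probability $N^{-(1-b+5\gamma)^2-o(1)}$. On it $\|\eta+h\|\ge(1+5\gamma)D$.

The process $\eta-\eta(0)K$ is independent of this event. By (3), with probability tending to one it is bounded by $(1+\gamma/2)D$ everywhere, and by $\gamma D$ on the arc $I$ of the preceding proof. Since $K=o(1)$ outside $I$, we then have $\|\eta\|\le(1+\gamma)D$.

By (4), $\|\eta-h\|\ge(1-\gamma)D$ except with probability $\exp(-N^\gamma)$. So the integrand is at least $2\gamma D$ with probability at least $N^{-(1-b+5\gamma)^2-o(1)}$. As $\gamma$ is arbitrary, the lemma follows. ∎

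**End of the proof of Theorem 1.** Let $\alpha\ge3+2\sqrt2$ and $b=1-(\sqrt\alpha+1)/\alpha$, which lies in $(0,1)$. Then
$$\frac{(\sqrt\alpha+b)^2}{\alpha-1}+(1-b)^2-1=\frac{(\sqrt\alpha+1)^2}{\alpha}-1=\kappa.$$
Lemmas 6 and 7 together with (20) give $\Delta'\ge N^{-\kappa-o(1)}$. Since $\kappa\le1$, the same bound holds for $\Delta(\tilde f)$. ∎

**End of the proof of Theorem 2.** Let $\alpha\ge2$, let $\tilde f=\hat f_{\hat n}$ for an arbitrary statistic $\hat n$, and fix a small $b>0$. We claim that, outside an event of $\mathbf P_0$-probability $O(N^{-4})$,
$$\|\psi\|\ge bD(N)\quad\Longrightarrow\quad\Phi(\psi)\ge(1+c)m_N.$$
Let $l$ be the bandwidth selected from the modified data.

* If $l<N$, then $\|\psi\|$ is at least the absolute value of the last coordinate of $y$. This exceeds $N$ with probability $1-O(N^{-4})$, and $\Phi(\psi)\ge\|\psi\|$.
* If $N\le l\le(1+b^2/10)N$, then $\psi=\eta_{N,l}$. By (3), all these processes have norm less than $bD(N)$ with probability $1-O(N^{-7})$.
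* For larger $l$, choose $x<1$ with $x\sqrt{1+b^2/10}>1$. By (4) and Markov's inequality, $\mathbf P\{\|\eta_l\|\le xD(l)\mid\eta_{N,l}\}\le1/N$ for all such $l$, except with probability at most $N\sum_{l\ge N}\exp(-lN^{-x})$. Then $\Phi(\eta_{N,l})\ge(1-1/N)\,xD(l)\ge(1+c)m_N$.

This proves the claim. Lemma 6 and (20) now give
$$\Delta'\ge N^{1-(\sqrt\alpha+b)^2/(\alpha-1)-o(1)}-O(N^{-4}).$$
Letting $b\to0$, we obtain $\Delta_N^\circ\ge N^{-\kappa^\circ-o(1)}$. ∎

## 6 Remark on other functional classes

The general classes of Golubev, Lepski and Levit allow a small tail. In our notation, $\mathcal F_n$ consists of the functions whose coefficients at frequencies above $n$ have absolute sum at most $\beta_n$, where $\beta_n=o(m_n)$. *The lower bounds of Theorems 1 and 2 hold on each of these scales.* We do not claim the upper bounds in this generality.

To see this, add $\sqrt2\beta_n\cos2\pi\nu t$ to $f\in\mathcal T_n$, with $\nu$ uniform on $\{q+1,\dots,q'\}$ and $q\ge n$. As $q'\to\infty$, the resulting mixture converges to $\mathbf P_f$ in total variation. For continuous $h$,
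$$\inf_{\nu>q}\|h-\sqrt2\beta_n\cos2\pi\nu t\|\uparrow\|h\|+\sqrt2\beta_n\quad\text{as }q\to\infty.$$
Hence $R(\tilde f,\mathcal F_n)\ge R(\tilde f,\mathcal T_n)+\sqrt2\beta_n$ for every estimator, with equality for $\hat f_n$. So $R(\mathcal F_n)=m_n+\sqrt2\beta_n$, and the regret on this scale is at least $(1-o(1))\Delta(\tilde f)$.

The transition also occurs for analytic functions. Return to (1) with $\sigma\to0$, and put $s=\log(1/\sigma)$. Let
$$A(\tau)=\Big\{f:\ \sum_{k\ge0}e^{2\tau k}\|f_{(k)}\|_2^2\le1\Big\},\qquad\tau_0\le\tau\le\alpha\tau_0,$$
where $f_{(k)}$ is the component of $f$ at frequency $k$ and $\tau_0>0$ is fixed. *The minimal regret on this scale is $O(s^{-1}\log s)$ if $\alpha<3+2\sqrt2$, and equals $s^{-\kappa+o(1)}$ if $\alpha>3+2\sqrt2$.*

Indeed, let $n_\tau^\pm=\lfloor s/\tau\pm C\log s\rfloor$ with $C$ large. The class $A(\tau)$ contains every polynomial of degree at most $n_\tau^-$ whose coefficients are bounded by $\sigma s^6$. Each of its elements is within $\sigma s^{-6}$ of $\mathcal T_{n_\tau^+}$ in the *sup*-norm. By Lemma 5 and (7),
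$$R(A(\tau))=\sigma m_{n_\tau^\pm}\big(1+O(s^{-1}\log s)\big).$$

For the upper bound, use $f^*$ on the range of the degrees $n_\tau^+$. Replacing $f$ by the nearby polynomial changes the law of the data by a likelihood ratio within $O(s^{-6})$ of $1$ in mean square norm. Since $\ell\le\sigma(r_M+\|\eta_M\|)$, the risk changes by $O(\sigma s^{-5})$, and (10) applies.

For the lower bound, take $N=n^-_{\alpha\tau_0}$ and $M=n^-_{\tau_0}$. All the functions used in Lemmas 5 and 6, multiplied by $\sigma$, then belong to the corresponding extreme classes. The proof of Theorem 1 goes through with an additional term $O(s^{-1}\log s)$ in $\Delta'$, which is negligible when $\kappa<1$.
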